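# The Price of Validity in Bayesian On-line Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-line classifiers that output a set of labels for each significance level $\delta$ and are judged by how often this set contains more than one label. Vovk (2004) asked for non-asymptotic results on minimizing the number of such uncertain predictions under a Bayesian model, while keeping the error guarantee when the model is wrong. We solve this problem for arbitrary models. For every prior we construct a predictor whose errors are independent and have probability $\delta$ under every i.i.d. distribution. If the model is correct, its expected number of uncertain predictions in $n$ trials exceeds that of the Bayes predictor by at most $2n^{2/3}/\sqrt\delta$. A bound of the same order holds against every predictor that has the error guarantee under the model alone. With three or more labels, no predictor with the distribution-free guarantee can improve the exponent $2/3$. With two labels, the optimal exponent against the Bayes predictor is $1/2$.

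**Keywords:** conformal prediction, on-line prediction, Bayesian models, abstention

## 1. Introduction

A randomized Transductive Confidence Machine (TCM, now usually called a conformal predictor) outputs a set of labels for each significance level $\delta$. On i.i.d. data its errors are independent and have probability $\delta$ (Vovk, 2002a). We call this property *validity*. Vovk (2004) constructed a TCM whose long-run frequency of uncertain predictions is as small as if the distribution were known.

Validity holds from the first trial, but this optimality holds only in the limit. Vovk (2004, §6) therefore proposed the following problem. We have a Bayesian model that we do not fully trust. We insist on the error guarantee whether or not the model is right, and we want as few uncertain predictions as possible, in a finite number of trials, if it is right. How well can we do?

We measure the cost of validity against the Bayes predictor, which trusts the model completely. Our results are as follows.

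- The cost over $n$ trials is at most $2n^{2/3}/\sqrt\delta$ for every model. The bound involves neither the complexity of the model nor the number of labels.
- With three or more labels, some models force a cost of order $n^{2/3}$ on every valid predictor.
- With two labels, the worst-case cost is of order $\sqrt n$, up to a logarithm.

The proof of the lower bound also shows that a good valid predictor must sometimes contradict its own model. In some models, any valid predictor whose one-element predictions always name a most probable label has a cost linear in $n$.

Earlier work suggests the exponent $1/2$. Wasserman (2011) advocated making Bayesian predictors valid by conformal methods, and Burnaev and Vovk (2014) showed that for ridge regression this moves the $n$th prediction interval by $O(n^{-1/2})$. For a fixed score function, Gui et al. (2026) show that the optimal cumulative disagreement with an oracle is of order $\sqrt n$, unless tight constraints are imposed on adversarial sequences. Kalan et al. (2026) obtain square-root rates for abstention in VC classes under class-conditional error constraints.

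The closest result is that of Hoff (2023): the TCM based on the posterior predictive probability minimizes the expected *size* of the prediction among predictors with constant coverage. Size is a sum over labels, so that problem separates into one Neyman–Pearson problem for each multiset of examples. The number of uncertain predictions does not separate in this way. For this criterion Vovk (2002b) treated priors concentrated at one point, asymptotically. We know of no earlier bound that holds for all priors.

## 2. Main Results

Reality outputs *examples* $z_t=(x_t,y_t)\in\mathbf Z:=\mathbf X\times\mathbf Y$, $t=1,2,\dots$. The object space $\mathbf X$ is Borel, and the label space $\mathbf Y$ is finite with at least two elements. At trial $t$ a *region predictor* $\Gamma$ sees $z_1,\dots,z_{t-1},x_t$ and outputs sets $\Gamma_t^\delta\subseteq\mathbf Y$, $\delta\in(0,1)$, which shrink as $\delta$ grows. It is measurable and may use random numbers independent of the data. We set
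$$
\mathrm{err}_t:=\mathbb I\{y_t\notin\Gamma_t^\delta\},\qquad
\mathrm{unc}_t:=\mathbb I\{|\Gamma_t^\delta|>1\},\qquad
\mathrm{Unc}_n^\delta(\Gamma):=\sum_{t=1}^n\mathrm{unc}_t .
$$
We say that $\Gamma$ is *exact* at level $\delta$ for a distribution on $\mathbf Z^\infty$ if, under that distribution, the $\mathrm{err}_t$ are independent with mean $\delta$. It is *valid* if it is exact at all levels for $P^\infty$, for every distribution $P$ on $\mathbf Z$.

A *Bayesian model* is a measurable family $\{P_\theta:\theta\in\Theta\}$ of distributions on $\mathbf Z$ with a prior $\mu$. Put $Q:=\int P_\theta^\infty\,\mu(d\theta)$. The symbols $\mathbb P$ and $\mathbb E$ refer to the model and the predictor's random numbers. Let $P_t$ be the conditional distribution of $z_t$ given $z_1,\dots,z_{t-1}$. We always choose versions of conditional distributions that respect permutations of the examples.

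A *rule* is a possibly randomized map from objects to subsets of $\mathbf Y$. The *success curve* $\mathbf S_P(\delta)$ is the least $P$-probability of an uncertain prediction among rules whose $P$-probability of error is at most $\delta$. Define
$$
B_t:=\mathbb E\,\mathbf S_{P_t}(\delta),\qquad \mathrm{Bay}_n^\delta:=\sum_{t=1}^nB_t .
$$
Thus $\mathrm{Bay}_n^\delta$ is the least expected number of uncertain predictions if the posterior probability of error must be at most $\delta$ at every trial. It is attained by the *Bayes predictor* of §3.1, which is exact for $Q$.

**Theorem 1** *For every Bayesian model there is a valid region predictor $\Gamma$ such that, for all $n$ and $\delta$,*
$$
\mathbb E\,\mathrm{Unc}_n^\delta(\Gamma)\le \mathrm{Bay}_n^\delta+\frac{2n^{2/3}}{\sqrt\delta}. \tag{1}
$$
*Moreover, for every region predictor $\Gamma^\dagger$ that is exact for $Q$ at level $\delta$,*
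$$
\mathbb E\,\mathrm{Unc}_n^\delta(\Gamma)\le \mathbb E\,\mathrm{Unc}_n^\delta(\Gamma^\dagger)+\frac{5n^{2/3}}{\sqrt\delta}. \tag{2}
$$

The competitors in (2) include all valid predictors and all predictors that are exact for each $P_\theta^\infty$. They may be tuned to $n$ and $\delta$.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Suppose $\mathbf X$ is infinite, $|\mathbf Y|\ge3$, $\delta\le1/4$, and $n\ge1/\delta$. There is a Bayesian model with finite $\Theta$ under which every valid region predictor satisfies*
$$
\mathbb E\,\mathrm{Unc}_n^\delta(\Gamma)\ge \mathrm{Bay}_n^\delta+c\,(\delta n)^{2/3}.
$$

Below, $C$ denotes absolute constants, not always the same.

**Theorem 3** *Suppose $|\mathbf Y|=2$. For every Bayesian model and every $\delta$ there is a valid region predictor such that, for all $n\ge2$,*
$$
\mathbb E\,\mathrm{Unc}_n^\delta(\Gamma)\le \mathrm{Bay}_n^\delta+C\delta^{-4}\sqrt n\,\ln n .
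$$
*For each $\delta\le1/4$ there are a model and $c_\delta>0$ such that every valid region predictor exceeds $\mathrm{Bay}_n^\delta$ by at least $c_\delta\sqrt n$ for all $n$.*

**Remark** Both lower bounds also hold for every predictor whose probability of error at trial $t$ is at most $\delta$ under all exchangeable distributions on $\mathbf Z^t$. This covers full and split conformal predictors, randomized or not, with any score function.

In §3 we construct the predictors, and in §4 we reduce the theorems to five propositions, which are proved in §5.

## 3. Construction of Valid Region Predictors

Our predictors assign a *p-value* to each label. The set $\Gamma_t^\delta$ consists of the labels whose p-value exceeds $\delta$. Such a predictor is valid if the p-values $p_t$ of the true labels are independent and uniform on $[0,1]$ under every $P^\infty$.

### 3.1 Preliminaries

Fix a distribution $P$ on $\mathbf Z$. Suppose a rule errs with probability $e$ and is uncertain with probability $u$. Replacing its output by $\mathbf Y$ with probability $(1-\delta/e)^+$ brings its error down to at most $\delta$. Hence
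$$
\mathbf S_P(\delta)\le u+(1-u)\,\frac{(e-\delta)^+}{\delta}. \tag{3}
$$
The same operation, applied to a rule that is optimal at level $\delta$, gives
$$
\mathbf S_P(\delta')\le \mathbf S_P(\delta)+(1-\delta'/\delta)^+,\qquad \delta'\in(0,1]. \tag{4}
$$

Let $\hat y(x)$ be a most probable label of $x$. Put $g(x):=1-P(\hat y(x)\mid x)$ and $\delta_0(P):=\int g\,dP$. For $\sigma$ uniform on $[0,1]$ and independent of the example, put
$$
b(x,\sigma):=\int_{\{g<g(x)\}}g\,dP+\sigma\int_{\{g=g(x)\}}g\,dP .
$$
This is the randomized distribution function of $g$ under the measure $g\,dP$, so
$$
P\{y\ne\hat y(x),\ b\le\delta\}=\min(\delta,\delta_0).
$$
Consider the rule that outputs $\{\hat y(x)\}$ if $b\le\delta$ and $\mathbf Y$ otherwise. It spends its error budget on objects in increasing order of $g$, so it is optimal by the Neyman–Pearson lemma (Chow, 1970; Vovk, 2002b). That is,
$$
P\{b>\delta\}=\mathbf S_P(\delta). \tag{5}
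$$

The *Bayes p-value* of $(x,y)$ with respect to $P$ is $b(x,\sigma)$ if $y\ne\hat y(x)$, and $\delta_0+(1-\delta_0)\sigma$ otherwise. It is uniform under $P$. The Bayes predictor uses the Bayes p-values with respect to $P_t$ at trial $t$. It is therefore exact for $Q$, and by (5) it attains $\mathrm{Bay}_n^\delta$.

### 3.2 Validity and Multisets

Call a predictor *invariant* if it uses fresh random numbers at each trial and the law of $p_t$ given the data depends only on $z_t$ and the multiset of $z_1,\dots,z_{t-1}$. Call it *balanced* if $p_t$ is uniform whenever $z_1,\dots,z_t$ is a uniformly random ordering of a fixed multiset. The following facts are standard; the argument for (a) is that of Vovk (2002a).

**Lemma 4** *(a) An invariant balanced predictor is valid.*

*(b) Let $\lambda\ge0$ be a bounded symmetric function of $z_1,\dots,z_t$. Every valid predictor satisfies*
$$
\mathbb E\,\mathrm{unc}_t\ge \mathbb E\bigl[\mathrm{unc}_t+\lambda(\mathrm{err}_t-\delta)\bigr]. \tag{6}
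$$

**Proof** (a) Take any $P^\infty$ and $t\le n$. Condition on the multiset of $z_1,\dots,z_t$, on $z_{t+1},\dots,z_n$, and on $p_{t+1},\dots,p_n$. By invariance, the first $t$ examples are still in uniformly random order. So $p_t$ is uniform and independent of $p_{t+1},\dots,p_n$.

(b) Fix a multiset of size $t$, and let $P$ range over the distributions on its elements. The expectation of $\mathrm{err}_t-\delta$ is a homogeneous polynomial in the weights of $P$. It vanishes on the simplex, so all its coefficients vanish. Hence $\mathrm{err}_t-\delta$ has mean zero under a random ordering of any multiset, and $\mathbb E[\lambda(\mathrm{err}_t-\delta)]=0$. ■

For the predictors in the remark of §2, the last expectation is at most zero, so (6) still holds. Our lower bounds use validity only through (6).

### 3.3 The Ticket Predictor

Put $m_t:=\lceil t^{2/3}\rceil$ and $W_t:=\{t-m_t+1,\dots,t\}$. At trial $t$ the p-value of a label $y$ is computed as follows. The random choices are fresh at each trial and are shared by all $y$.

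1. Put $z_1,\dots,z_{t-1}$ in uniformly random order. Choose $k$ uniformly from $W_t$, and insert $(x_t,y)$ at position $k$.
2. Draw $m_t$ independent uniform numbers from $[0,1]$, called *tickets*.
3. Visit the positions $r\in W_t$ in increasing order. Let $U_r$ be the Bayes p-value of the example at position $r$ with respect to the predictive distribution given the examples before it. Of the $R=t-r+1$ remaining tickets, position $r$ takes the $\max(1,\lceil RU_r\rceil)$th smallest.
4. Output the ticket taken by position $k$.

Predicting from a random moment of an on-line run goes back to Helmbold and Warmuth (1995). Keeping the unused resources uniformly distributed, as step 3 does under $Q$, is a device from on-line matching (Gupta et al., 2019).

**Proposition 5** *The ticket predictor is valid.*

**Proof** Step 1 makes it invariant. Suppose $z_1,\dots,z_t$ is a random ordering of a fixed multiset and $y=y_t$. The sequence produced in step 1 is then a uniformly random ordering that is independent of $k$. Step 3 matches the positions in $W_t$ bijectively with the tickets, without reference to $k$. So $p_t$ is a uniformly chosen ticket, and is uniform on $[0,1]$. Apply Lemma 4(a). ■

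### 3.4 A Predictor for Two Labels

Let $\mathbf Y=\{0,1\}$, and fix $\delta$, $t$, and the objects $x_1,\dots,x_t$. Let $\pi$ be the conditional distribution of the label vector $\mathbf y\in\{0,1\}^t$ given these objects. Write $\mathbf y^i$ for $\mathbf y$ with its $i$th label flipped, and put $w_i(\mathbf y):=\pi(\mathbf y)+\pi(\mathbf y^i)$.

We use a weighted form of the one-inclusion graph of Haussler et al. (1994). Let $h_i(\mathbf y)\ge0$ be the probability of outputting $\{1-y_i\}$ when the $i$th label is predicted from the others. Consider the linear program
$$
\text{minimize}\quad \frac1{2t}\sum_{i,\mathbf y}w_i(\mathbf y)\bigl(1-h_i(\mathbf y)-h_i(\mathbf y^i)\bigr)
$$
subject to $h_i(\mathbf y)+h_i(\mathbf y^i)\le1$ and $\bar h(\mathbf y):=\frac1t\sum_ih_i(\mathbf y)\le\delta$ for all $i$ and $\mathbf y$. By duality its value is $\max_{\nu\ge0}D_t(\nu)$, where $\nu$ ranges over functions on $\{0,1\}^t$ and
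$$
D_t(\nu):=\frac1{2t}\sum_{i,\mathbf y}\min\bigl(w_i(\mathbf y),\nu(\mathbf y),\nu(\mathbf y^i)\bigr)-\delta\sum_{\mathbf y}\nu(\mathbf y).
$$
Take the optimal solution of least Euclidean norm. It is a Borel function of $\pi$ and respects permutations of the examples.

At trial $t$, output $\{0\}$, $\{1\}$, or $\mathbf Y$ with the probabilities given by $h_t$. Then delete each label $y$ from the output with probability $(\delta-\bar h)/(1-\bar h)$, where $\bar h=\bar h(y_1,\dots,y_{t-1},y)$. The probability of error under a random ordering of any multiset is now exactly $\delta$.

Give each excluded label a p-value uniform on $[0,\delta]$, and each included label one uniform on $(\delta,1]$. The resulting predictor is invariant and balanced, hence valid. Deleting labels creates no uncertain predictions, so exchangeability gives
$$
\mathbb E\,\mathrm{unc}_t\le\mathbb E\max_{\nu\ge0}D_t(\nu). \tag{7}
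$$

## 4. Fine Details of the Price of Validity

The first two propositions compare predictors with the Bayes predictor over a window of trials.

**Proposition 6** *For all $t$ and $\delta$, the ticket predictor satisfies*
$$
\mathbb E\,\mathrm{unc}_t\le\frac1{m_t}\sum_{k\in W_t}B_k+\frac1{\sqrt{\delta m_t}} .
$$

**Proposition 7** *If $\Gamma^\dagger$ is exact for $Q$ at level $\delta$, then for all integers $a\ge0$ and $m\ge1$,*
$$
B_{a+m+1}\le\frac1m\sum_{t=a+1}^{a+m}\mathbb E\,\mathrm{unc}_t(\Gamma^\dagger)+\frac1{\sqrt{\delta m}} .
$$

To deduce (1), represent a uniform element of $W_t$ as $k(t):=t-\lfloor\zeta m_t\rfloor$, with a single $\zeta$ uniform on $[0,1)$. The sequence $k(1),\dots,k(n)$ starts at 1 and has increments 0 or 1, of which exactly $\lfloor\zeta m_n\rfloor$ are 0. Hence
$$
\sum_{t\le n}B_{k(t)}\le \mathrm{Bay}_n^\delta+\lfloor\zeta m_n\rfloor .
$$
The last term has mean at most $n^{2/3}/2$. Since $\sum_{t\le n}t^{-1/3}\le\frac32n^{2/3}$, Proposition 6 gives (1).

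Next, sum Proposition 7 over $a=0,\dots,n-m$ with $m=m_n$. This gives
$$
\mathrm{Bay}_n^\delta\le\mathbb E\,\mathrm{Unc}_n^\delta(\Gamma^\dagger)+m_n+\frac n{\sqrt{\delta m_n}} .
$$
The last two terms total at most $3n^{2/3}/\sqrt\delta$. This proves (2), and with it Theorem 1.

**Proposition 8** *Let $|\mathbf Y|\ge3$ and $\delta\le1/4$, and let $n,m$ be positive integers. Put $\varepsilon:=4000^{-2}$ and $K:=\lceil4\delta n/m\rceil$. There is a model with finitely many parameters and objects under which a valid predictor satisfies*
$$
\mathbb E\,\mathrm{unc}_t\ge B_t+\frac{\delta}{1000\sqrt m},\qquad t=1,\dots,n,
$$
*provided that at least one of the following holds:*

*(i) $K\le72\varepsilon\sqrt m$;*

*(ii) each of its one-element predictions consists of a label maximizing $P_t(\cdot\mid x_t)$.*

For Theorem 2 take $m:=\lceil\varepsilon^{-2}(\delta n)^{2/3}\rceil$. Then $K\le5(\delta n)^{1/3}\le5\varepsilon\sqrt m$, so (i) holds, and summing over $t$ proves the theorem. Taking $m=1$ in case (ii) gives the linear cost $\delta n/1000$ mentioned in §1.

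We turn to two labels. With $g$ computed from $P_t$, put
$$
G_t(\ell):=\int\min(1,\ell g)\,dP_t-\delta\ell,\qquad \ell\ge0 .
$$
This is the minimum over rules of the $P_t$-expectation of $\mathrm{unc}+\ell(\mathrm{err}-\delta)$. Hence $G_t$ is concave and $G_t(\ell)\le\mathbf S_{P_t}(\delta)$.

**Proposition 9** *If $|\mathbf Y|=2$, then*
$$
\sum_{t\le n}\mathbb E\sup_{0\le\nu\le2\pi}D_t(\nu)\le\sum_{t\le n}\mathbb E\max_{0\le\ell\le2}G_t(\ell)+C\sqrt n .
$$

**Proposition 10** *If $|\mathbf Y|=2$ and $n\ge2$, then*
$$
\sum_{t\le n}\mathbb E\sup_{\nu\ge2\pi}D_t(\nu)\le\sum_{t\le n}\mathbb E\max_{\ell\ge2}G_t(\ell)+C\delta^{-4}\sqrt n\,\ln n .
$$

The minimum function is supermodular, so every $\nu\ge0$ satisfies
$$
D_t(\nu)\le D_t(\nu\wedge2\pi)+D_t(\nu\vee2\pi)-D_t(2\pi).
$$
Exchangeability gives $\mathbb ED_t(2\pi)=\mathbb EG_t(2)$. By concavity, one of the two maxima of $G_t$ above is attained at $\ell=2$. Therefore
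$$
\max_{0\le\ell\le2}G_t(\ell)+\max_{\ell\ge2}G_t(\ell)-G_t(2)=\max_{\ell\ge0}G_t(\ell)\le\mathbf S_{P_t}(\delta).
$$
Combining these facts with (7) and the two propositions proves the upper bound in Theorem 3.

For the lower bound, let the model consist of one distribution, with a single object and $P\{y=1\}=\delta\le1/4$. Then $\mathrm{Bay}_n^\delta=0$. Let $\bar y_t$ be the mean of the first $t$ labels, and apply (6) with
$$
\lambda:=\frac{1+\mathbb I\{\bar y_t>\delta\}}{2\delta}.
$$
Given the past, the expectation of $\mathrm{unc}_t+\lambda\,\mathrm{err}_t$ is at most 1 for the prediction $\{0\}$ and at least 1 for any other. Hence
$$
\mathbb E\,\mathrm{unc}_t\ge\mathbb E[\lambda(y_t-\delta)]=\frac1{2\delta}\,\mathbb E(\bar y_t-\delta)^+ .
$$
The right side is positive for each $t$. By the central limit theorem it is therefore at least $c_\delta/\sqrt t$. Summing over $t$ completes the proof of Theorem 3.

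## 5. Proofs

### 5.1 Proof of Proposition 6

Condition on $k$, and put $R:=t-k+1$. With the true label inserted, the examples at positions $1,\dots,k$ are distributed as $z_1,\dots,z_k$ under $Q$. So the $U_r$ with $r<k$ are independent and uniform, and they are independent of the tickets. Each earlier position therefore removes a uniformly chosen ticket. It follows that the number $N$ of tickets in $[0,\delta]$ left for position $k$ is binomial with parameters $R$ and $\delta$.

All labels other than $\hat y(x_t)$ have the same Bayes p-value $b$ at position $k$. If $N\ge1$ and $b\le N/R$, they all receive a ticket in $[0,\delta]$, and the prediction is not uncertain.

Condition also on the tickets and on everything that happens before position $k$, and let $P$ be the predictive distribution at that position. By (5) and (4), the probability of an uncertain prediction is at most
$$
\mathbf S_P(\delta)+\Bigl(1-\frac N{R\delta}\Bigr)^+ .
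$$
This bound holds trivially when $N=0$. Its first term has mean $B_k$. Since $\mathbb EN=R\delta$, its second term has mean
$$
\tfrac12\,\mathbb E\Bigl|1-\frac N{R\delta}\Bigr|\le\frac1{2\sqrt{R\delta}} .
$$
Average over $R=1,\dots,m_t$, using $\sum_{R\le m}R^{-1/2}\le2\sqrt m$. ■

### 5.2 Proof of Proposition 7

Given the earlier examples and its random numbers, $\Gamma^\dagger$ applies some rule at trial $t$. Let $e_t^\theta$ be the probability under $P_\theta$ that this rule errs. Let $\bar e^\theta$ be the average of $e_t^\theta$ over $t=a+1,\dots,a+m$.

The variables $\mathrm{err}_t-e_t^\theta$ are martingale differences for the filtration that includes $\theta$. The variables $\mathrm{err}_t-\delta$ are independent and centred. All have second moment at most $\delta$. Hence $\bar e^\theta-\delta$ is centred and has $L^2$ norm at most $2\sqrt{\delta/m}$, which gives
$$
\mathbb E(\bar e^\theta-\delta)^+\le\sqrt{\delta/m}.
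$$

At trial $a+m+1$, consider the rule that applies one of these $m$ rules chosen uniformly at random. By exchangeability, its overall probability of an uncertain prediction is $\frac1m\sum_t\mathbb E\,\mathrm{unc}_t(\Gamma^\dagger)$. Its probability of error under $P_{a+m+1}$ is the conditional expectation of $\bar e^\theta$ given the first $a+m$ trials. Apply (3) to this rule and take expectations, using Jensen's inequality. ■

### 5.3 Proof of Proposition 8

We first describe the idea. The model has $m$ cells, each of which may hide a parity function of unknown dimension. In a typical cell, the posterior slightly favours the label that lets a parity fit all the labels seen there. Predictions that use this advantage tend to be right together or wrong together within a cell. Their leave-one-out error rate therefore fluctuates on the scale $m^{-1/2}$, and a valid predictor must pay for the fluctuations. Condition (i) makes giving up the advantage at least as costly. A second kind of object keeps the error budget tight at every trial.

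Parities were used by Gastpar et al. (2024) to show that a learner's error can be hard to estimate. The second kind of object uses the secret sharing scheme of Shamir (1979).

**The model.** Only the labels $0,1,2$ occur. Let $\mathbb F$ be a large finite field of characteristic 3, and let $\mathrm{tr}:\mathbb F\to\mathbb F_3$ be a surjective additive map. The parameter consists of the following independent parts.

- Each cell $c\in\{1,\dots,m\}$ is *noisy* with probability $1-\varepsilon$. Otherwise $j$ is chosen uniformly from $\{0,\dots,K-1\}$, and $\theta_c\in\mathbb F_2^K$ is chosen uniformly from the vectors supported on the first $j$ coordinates.
- For each $s\in\{1,\dots,n+1\}$ and each nonzero $u\in\mathbb F$, a polynomial $f_{s,u}$ over $\mathbb F$ is chosen uniformly from those of degree less than $s$.

Every object contains a *tag* $u$, uniform on $\mathbb F\setminus\{0\}$, and the values of all the polynomials at $u$. Independently of the tag, it is of one of two kinds.

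- With probability $2\delta$ it is a *code object*. It then also contains a uniform cell $c$ and a uniform vector $v\in\mathbb F_2^K$. Its label is a fair bit if $c$ is noisy, and $\langle\theta_c,v\rangle$ otherwise.
- With probability $\gamma_s$, specified below, it is a *dated object* and also contains the date $s$. Its label is $\mathrm{tr}f_{s,u}(0)$ plus a fair bit, modulo 3.

Fix $t\le n$. Let $d_c$ be the probability, given $z_1,\dots,z_{t-1}$, that the most probable label is wrong for a new code object in cell $c$. It depends only on the earlier examples in that cell. Put $\bar d_t:=\mathbb Ed_c$. Then $(1-\varepsilon)/2\le\bar d_t\le1/2$. Also, $\bar d_t$ is non-increasing in $t$, since more data cannot increase the Bayes error. We can therefore define $\gamma_1,\dots,\gamma_n\ge0$ by
$$
2\delta\bar d_t+\tfrac12\sum_{s\le t}\gamma_s=\delta,\qquad t=1,\dots,n. \tag{8}
$$
Their sum is at most $2\delta\varepsilon$. The remaining probability is assigned to $\gamma_{n+1}$.

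Let $\eta$ be the probability that two of the first $n$ tags coincide. Choose $\mathbb F$ so large that $4\eta\le\delta/(2000\sqrt m)$.

Suppose the first $t$ tags are distinct and $x_t$ has date $s$ and tag $u$. If $s\le t$, the objects determine $f_{s,u}$, and $y_t$ is conditionally uniform on two known labels. If $s>t$, then $f_{s,u}(0)$ is conditionally uniform, since no other label involves this polynomial. In that case $y_t$ is conditionally uniform on three labels.

**An upper bound on $B_t$.** Define a *reference rule* as follows. For a code object it outputs a most probable label. For a dated object with $s\le t$ it outputs $\mathrm{tr}f_{s,u}(0)$, provided the first $t$ tags are distinct. In all other cases it outputs $\mathbf Y$. Denote its indicators by $\mathrm{err}^*$ and $\mathrm{unc}^*$.

By (8), $\mathbb E\,\mathrm{err}^*\ge\delta-\eta$, and the rule's $P_t$-probability of error is at most
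$$
\delta+2\delta\Bigl(\frac1m\sum_cd_c-\bar d_t\Bigr).
$$
Each $d_c$ has variance at most $\mathbb E(\frac12-d_c)^2\le\varepsilon/4$.

We claim that distinct $d_c$ have non-positive covariance. Given the numbers of earlier examples in the cells, the $d_c$ are independent, and the conditional mean of $d_c$ is a non-increasing function of the number in cell $c$. The number in any other cell decreases stochastically as the number in cell $c$ grows. This proves the claim. Hence
$$
\mathbb E\Bigl(\frac1m\sum_cd_c-\bar d_t\Bigr)^+\le\frac14\sqrt{\frac\varepsilon m}.
$$
The rule outputs a single label with $P_t$-probability at most $4\delta$. So (3) gives
$$
B_t\le\mathbb E\,\mathrm{unc}^*+2\delta\sqrt{\varepsilon/m}=\mathbb E\,\mathrm{unc}^*+\frac{\delta}{2000\sqrt m}. \tag{9}
$$

**The multiplier.** Condition on $X:=(x_1,\dots,x_t)$. The label vectors of different cells are then independent of each other and of the dated labels.

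Consider a cell containing $k$ of these $t$ objects. Form the $k\times K$ matrix whose rows are their vectors $v$, and let $V_j\subseteq\mathbb F_2^k$ be the span of its first $j$ columns. A label vector $\mathbf y\in\mathbb F_2^k$ has probability $2^{-k}\rho(\mathbf y)$, where
$$
\rho(\mathbf y)=1-\varepsilon+\frac\varepsilon K\sum_{j=0}^{K-1}2^{k-\dim V_j}\,\mathbb I\{\mathbf y\in V_j\}.
$$
Call the cell *critical* if $1\le k\le K$ and $\dim V_{k-1}=k-1$. In a critical cell, each $V_j$ is either contained in the hyperplane $V_{k-1}$ or equal to the whole space. So for some $\rho_0\in[1-\varepsilon,1]$,
$$
\rho=\rho_0\ \text{ outside }V_{k-1},\qquad \rho\ge\rho_0+2\varepsilon/K\ \text{ on }V_{k-1}. \tag{10}
$$

Let $T_c:=1$ if cell $c$ is critical and its label vector lies outside $V_{k-1}$, and let $T_c:=0$ otherwise. With $\psi(r):=\max(-3,\min(3,r))$, define
$$
T:=\frac1{\sqrt m}\sum_c\bigl(T_c-\mathbb E(T_c\mid X)\bigr),\qquad
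\lambda:=\frac74+\frac{\psi(T)-\mathbb E(\psi(T)\mid X)}{24}.
$$
Then $\lambda$ is a symmetric function of $z_1,\dots,z_t$ with values in $[3/2,2]$.

**The reference rule is a best response.** Define the *cost* of a prediction as the expectation of $\mathrm{unc}_t+\lambda\,\mathrm{err}_t$ given $z_1,\dots,z_{t-1},x_t$. An uncertain prediction costs at least 1, and the empty prediction costs at least as much as any single label. We claim that, when the tags are distinct, the reference rule has least cost among the predictions available to the predictor.

For a dated object, $\lambda$ does not depend on $y_t$. The best single label costs $\lambda/2\le1$ if $s\le t$, and $2\lambda/3\ge1$ if $s>t$. The claim holds in both cases.

For a code object in cell $c$, a most probable label costs at most $2\cdot\frac12=1$. If flipping $y_t$ does not change $T_c$, it does not change $\lambda$, and a most probable label is best.

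Otherwise, one value of $y_t$ gives a label vector $\mathbf y\in V_{k-1}$, and the other gives $\mathbf y'\notin V_{k-1}$. By (10), the first value is the unique most probable label. This settles case (ii). In case (i), let $\lambda$ and $\lambda'$ be the corresponding values of the multiplier. Then $\lambda'\le\lambda+1/(24\sqrt m)$, so
$$
\lambda'\rho(\mathbf y')\le\lambda\rho_0+\frac1{24\sqrt m}\le\lambda\rho_0+\frac{3\varepsilon}K\le\lambda\rho(\mathbf y).
$$
Up to a common factor, the two ends of this chain are the costs of the more probable and the less probable label. This proves the claim.

The reference rule never costs more than 2. So (6) and $\mathbb E\,\mathrm{err}^*\ge\delta-\eta$ give
$$
\begin{aligned}
\mathbb E\,\mathrm{unc}_t&\ge\mathbb E\bigl[\mathrm{unc}^*+\lambda(\mathrm{err}^*-\delta)\bigr]-2\eta\\
&\ge\mathbb E\,\mathrm{unc}^*+\frac1{24}\,\mathbb E\operatorname{Cov}\bigl(\psi(T),\mathrm{err}^*\mid X\bigr)-4\eta .
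\end{aligned} \tag{11}
$$

**The covariance.** The conditional covariance in (11) vanishes unless $x_t$ is a code object in a critical cell $c$. In that case, by independence of the cells, it equals $\Delta\operatorname{Cov}(T_c,\mathrm{err}^*\mid X)$, where
$$
\Delta:=\mathbb E(\psi(T)\mid X,T_c=1)-\mathbb E(\psi(T)\mid X,T_c=0).
$$
The contribution of the other cells to $T$ is centred and has variance at most $1/4$. It therefore lies in $[-2,2]$ with probability at least $15/16$, and so $\Delta\ge15/(16\sqrt m)$.

There are two cases.

- Flipping $y_t$ does not change $T_c$. Then $T_c$ is a function of the other labels. By (10), the conditional probability of $\mathrm{err}^*=1$ is $1/2$ when $T_c=1$, and it is at most $1/2$ when $T_c=0$. The covariance is non-negative.
- Flipping $y_t$ changes $T_c$. Then $\mathrm{err}^*=T_c$, whose conditional variance is at least $(1-\varepsilon^2)/4$ by (10).

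The cell is critical and the second case occurs whenever $k\le K$ and the other $k-1$ rows, restricted to the first $k-1$ columns, form an invertible matrix. Given that $x_t$ is a code object, $k-1$ has mean at most $2\delta n/m\le K/2$, so $k\le K$ with probability at least $1/2$. A uniform square matrix over $\mathbb F_2$ is invertible with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. The covariance term in (11) is therefore at least
$$
\frac1{24}\cdot2\delta\cdot\frac12\cdot\frac14\cdot\frac{15}{16\sqrt m}\cdot\frac{1-\varepsilon^2}4\ge\frac{\delta}{500\sqrt m}.
$$
Together with (9), (11), and the choice of $\mathbb F$, this proves the proposition. ■

### 5.4 Proof of Proposition 9

Put $e_t:=\delta_0(P_t)$. For $\ell\le2$ we have $G_t(\ell)=\ell(e_t-\delta)$, so the maximum over $[0,2]$ is $2(e_t-\delta)^+$.

Consider any randomized classifier that ignores the order of its training examples. Let $\mathrm{loo}_t$ be its leave-one-out error rate on $z_1,\dots,z_t$, averaged over its random choices. In the definition of $D_t$, bound each minimum by the average of $\nu(\mathbf y)$ and $\nu(\mathbf y^i)$ weighted by the classifier's probabilities of error. For $0\le\nu\le2\pi$ this gives
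$$
D_t(\nu)\le\sum_{\mathbf y}\nu(\mathbf y)\bigl(\mathrm{loo}_t(\mathbf y)-\delta\bigr)\le2\sum_{\mathbf y}\pi(\mathbf y)\bigl(\mathrm{loo}_t(\mathbf y)-\delta\bigr)^+ .
$$
It therefore suffices to find classifiers for which
$$
\sum_{t=2}^n\mathbb E(\mathrm{loo}_t-\delta)^+\le\sum_{t\le n}\mathbb E(e_t-\delta)^++C\sqrt n. \tag{12}
$$

**The classifiers.** Given a sequence of examples, let $\hat y_r$ be the Bayes classifier computed from $z_1,\dots,z_{r-1}$, and put $\omega_r:=\mathbb I\{\hat y_r(x_r)\ne y_r\}$. Split the positions into consecutive *blocks*, the first of length 1. A block of length $m$ is *lucky* if the sum of $\omega_r$ over it is less than $\delta m$. The next block has length $2m$ after a lucky block, and length $m$ otherwise.

We assign windows of positions to trials as follows.

- A block $(a,a+m]$ *serves* the trials in $(a+m,a+2m]$. Its position $r$ carries the classifier $\hat y_r$.
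- If that block is lucky, the *extra window* $(a+m,a+2m]$ serves the trials in $(a+2m,a+3m]$. Each of its positions carries the uniform mixture of the classifiers of the lucky block.

Each trial $t\ge2$ is served by exactly one window, which lies in $[1,t-1]$. Whether a window serves $t$ is determined by the examples that precede the window.

Let $A_t$ be the average, over the positions $r$ of the window serving $t$, of the probability that the classifier at $r$ errs on $z_r$. In this average, both the weight of position $r$ and its classifier are functions of $z_1,\dots,z_{r-1}$.

Our classifier for trial $t$ puts its $t-1$ training examples in random order, finds the window serving $t$, and uses the classifier at a uniformly chosen position of that window. Suppose the test example is a random element of a multiset of size $t$. Then the first $r-1$ reordered examples, followed by the test example, are distributed as the first $r$ terms of a random ordering of the multiset. Summing over $r$ shows that $\mathrm{loo}_t$ is the average of $A_t$ over all orderings of $z_1,\dots,z_t$. By Jensen's inequality, it suffices to prove (12) with $A_t$ in place of $\mathrm{loo}_t$.

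**The estimate.** Only blocks that end before $n$ are relevant. For such a block $W$, put $Y_W:=\sum_{r\in W}(\omega_r-e_r)$. The trials served by $W$ contribute at most
$$
\Bigl(\sum_{r\in W}(\omega_r-\delta)\Bigr)^+\le\sum_{r\in W}(e_r-\delta)^++Y_W+|Y_W|\,\mathbb I\{W\text{ is lucky}\}.
$$
Whether a block ends before $n$ is known at its start. So $\sum_WY_W$ is a stopped martingale and has mean zero.

Now let $W$ be lucky, with extra window $W'$. Let $e_r^\theta$ be the probability under $P_\theta$ that $\hat y_r$ errs, and let $\bar e^\theta$ be its average over $r\in W$. Let $\omega'_r$ be the probability that the mixture errs on $z_r$. Since $W$ is lucky, the trials served by $W'$ contribute at most
$$
\Bigl(\sum_{r\in W'}(\omega'_r-\delta)\Bigr)^+\le\Bigl|\sum_{r\in W'}(\omega'_r-\bar e^\theta)\Bigr|+\Bigl|\sum_{r\in W}(e_r^\theta-\omega_r)\Bigr| .
$$

The two sums on the right can be defined for every block, lucky or not. For a block of length $m$, each of them, like $Y_W$, is a sum of $m$ martingale differences bounded by 1 and started at a stopping time. (For these two sums the filtration includes $\theta$.) By the Hoeffding–Azuma inequality, each has fourth moment at most $Cm^2$. There are at most $n/m$ relevant blocks of length $m$, so the largest absolute value of these sums has mean at most $C(nm)^{1/4}$.

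At most one block of each length is lucky. Summing $C(nm)^{1/4}$ over the powers of two $m\le n$ gives $C\sqrt n$, which proves (12). ■

### 5.5 Proof of Proposition 10

We combine the telescoping of conditional entropies (cf. Montanari, 2008) with a variance bound for leave-one-out averages (cf. Rogers and Wagner, 1978).

Let $H_t$ be the conditional entropy of $y_t$ given $z_1,\dots,z_{t-1},x_t$, in nats. For $t\ge2$ put $I_t:=H_{t-1}-H_t$, and put $I_1:=0$. By exchangeability, $I_t$ is the mutual information between $y_1$ and $z_2$ given $x_1,z_3,\dots,z_t$. Thus
$$
I_t\ge0,\qquad\sum_tI_t\le\ln2 .
$$
Put $L:=4/\delta$ and $\Lambda:=2\sqrt n/\ln n\ge2$. For the actual label vector $\mathbf y$, let $q_i:=\pi(\mathbf y)/w_i(\mathbf y)$. This is the conditional probability of $y_i$ given $x_i$ and the other $t-1$ examples. Define the concave function
$$
Z_t(\ell):=\frac1t\sum_{i\le t}\min(1/q_i,\ell)-1-\delta\ell .
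$$

**Lemma 11** *For every $t$,*
$$
\mathbb E\sup_{\nu\ge2\pi}D_t(\nu)\le\mathbb E\max_{2\le\ell\le\Lambda}Z_t(\ell)+\frac1{4\delta}\Bigl(\frac2t+\frac8\Lambda+4\Lambda I_t\Bigr).
$$

**Proof** If $\nu\ge2\pi$, then one of $\nu(\mathbf y)$ and $\nu(\mathbf y^i)$ is at least $w_i(\mathbf y)$. Hence
$$
D_t(\nu)=\sum_{\mathbf y}\Bigl(\frac1t\sum_i\min(w_i(\mathbf y),\nu(\mathbf y))-\delta\nu(\mathbf y)\Bigr)-1 .
$$
If also $\nu\le\Lambda\pi$, this is at most the $\pi$-average of $\max_{2\le\ell\le\Lambda}Z_t(\ell)$.

It remains to bound the loss from replacing $\nu$ by $\nu\wedge\Lambda\pi$. Let $F_{\mathbf y}(r)$ be the fraction of indices $i$ with $w_i(\mathbf y)>r$. Since $F-\delta\le F^2/(4\delta)$, the loss is at most
$$
\frac1{4\delta}\sum_{\mathbf y}\int_{\Lambda\pi(\mathbf y)}^\infty F_{\mathbf y}(r)^2\,dr=\frac1{4\delta t^2}\sum_{i,j}\sum_{\mathbf y}\bigl(w_i(\mathbf y)\wedge w_j(\mathbf y)-\Lambda\pi(\mathbf y)\bigr)^+ .
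$$
For $i=j$ the inner sum is at most 2.

For $i\ne j$, condition on the other labels. The inner sum becomes a sum of four terms $(u-\Lambda p)^+$. Here $p$ is the conditional probability of a pair of values of $(y_i,y_j)$, and $u\le v$ are the two corresponding marginal probabilities.

If $v\le2/\Lambda$, the term is at most $2/\Lambda$. If $v>2/\Lambda$ and the term is positive, then $p<uv/2$, and so
$$
p\ln\frac p{uv}-p+uv\ge\frac{1-\ln2}2\,uv\ge\frac u{4\Lambda}.
$$
The expression on the left is always non-negative, and its sum over the four pairs is the conditional mutual information between $y_i$ and $y_j$. By the chain rule, the mean of this information is at most $I_t$. So the inner sum has mean at most $8/\Lambda+4\Lambda I_t$. ■

Write $z_{-i}$ for the first $t$ examples with $z_i$ removed, and define
$$
\xi_i(\ell):=\min(1/q_i,\ell)-\mathbb E\bigl(\min(1/q_i,\ell)\mid z_{-i}\bigr),\qquad
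\bar\xi_t:=\frac1t\sum_{i\le t}\xi_i,\qquad
\Xi_t:=\max_{0\le\ell\le L}|\bar\xi_t(\ell)| .
$$

**Lemma 12** $\ \sum_{t\le n}\mathbb E\,\Xi_t^2\le CL^4\ln^2n$.

**Proof** For an interval $J=[\ell_1,\ell_2]$ and a function $F$ of $\ell$, write $F(J):=F(\ell_2)-F(\ell_1)$. Put
$$
M_t(\ell):=\mathbb E\bigl(\min(1/q_t,\ell)\mid z_{-t}\bigr)=\int\sum_y\min\bigl(1,\ell P_t(y\mid x)\bigr)\,dP_t .
$$
This is the minimum over rules of the $P_t$-expectation of $|\Gamma|+\ell\,\mathrm{err}$. A rule that is optimal at trial $t$ can be reused at trial $t+1$. So $M_t(\ell)$ is a supermartingale in $t$, with values in $[0,2]$.

Consequently $M_t(J)\in[0,|J|]$, and its downward drift is at most that of $M_t(\ell_2)$, whose total mean is at most 2. Expanding the square and telescoping gives
$$
\sum_{t=2}^n\mathbb E\bigl(M_t(J)-M_{t-1}(J)\bigr)^2\le|J|^2+4|J| . \tag{13}
$$

Fix $t\ge2$ and $J$, and abbreviate $\xi_i(J)$ to $\xi_i$. Let $\xi_1'$ and $q_1'$ be defined as $\xi_1$ and $q_1$, but with $z_2$ removed from the sample. Let $\xi_2'$ be defined as $\xi_2$ with $z_1$ removed.

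Since $\mathbb E(\xi_i\mid z_{-i})=0$, we have $\mathbb E\xi_1\xi_2'=\mathbb E\xi_1'\xi_2=0$. Given $\theta,z_3,\dots,z_t$, the variables $\xi_1'$ and $\xi_2'$ are independent and identically distributed, so $\mathbb E\xi_1'\xi_2'\ge0$. Hence
$$
\mathbb E\xi_1\xi_2\le\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')\le\mathbb E(\xi_1-\xi_1')^2 .
$$
With $\phi_J(q):=\int_J\mathbb I\{\ell<1/q\}\,d\ell$, this yields
$$
\mathbb E\,\bar\xi_t(J)^2\le\frac{|J|^2}t+2\,\mathbb E\bigl(\phi_J(q_1)-\phi_J(q_1')\bigr)^2+2\,\mathbb E\bigl(M_t(J)-M_{t-1}(J)\bigr)^2. \tag{14}
$$
For $t=1$ the first term alone is an upper bound.

Let $J$ range over the partition of $[0,L]$ into $2^j$ equal intervals. The differences $\phi_J(q_1)-\phi_J(q_1')$ all have the same sign, and their sum is at most $L^2|q_1-q_1'|$ in absolute value. By Pinsker's inequality, $\mathbb E(q_1-q_1')^2\le I_t/2$. Summing (14) and using (13), we obtain
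$$
\sum_{t\le n}\sum_J\mathbb E\,\bar\xi_t(J)^2\le2^{-j}L^2(1+\ln n)+2L^4 .
$$

The function $\bar\xi_t$ is 1-Lipschitz and vanishes at 0. Up to a remainder of length at most $L/n$, any interval $[0,\ell]\subseteq[0,L]$ is a union of at most one interval from each of the partitions $j=0,\dots,\lceil\log_2n\rceil$. Minkowski's inequality therefore gives
$$
\Bigl(\sum_{t\le n}\mathbb E\,\Xi_t^2\Bigr)^{1/2}\le\frac L{\sqrt n}+\sum_{j=0}^{\lceil\log_2n\rceil}\bigl(2^{-j}L^2(1+\ln n)+2L^4\bigr)^{1/2}\le CL^2\ln n .\qquad■
$$

We can now prove Proposition 10. Let $G^{(i)}$ be the function $G_t$ computed from $z_{-i}$ in place of $z_{-t}$. It has the same distribution as $G_t$. For $\ell\ge2$ we have $M_t(\ell)=1+G_t(\ell)+\delta\ell$, and so
$$
Z_t(\ell)=\frac1t\sum_iG^{(i)}(\ell)+\bar\xi_t(\ell).
$$
Note that $G^{(i)}(L)\le-3$, $G^{(i)}(2)\ge-2$, and $Z_t(2)\ge-2$.

If $\Xi_t\le1$, then $Z_t(L)\le Z_t(2)$. By concavity, the maximum of $Z_t$ over $[2,\infty)$ is then attained in $[2,L]$. If $\Xi_t>1$, we use the bound $Z_t\le\Lambda$ on $[2,\Lambda]$. In both cases,
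$$
\max_{2\le\ell\le\Lambda}Z_t(\ell)\le\frac1t\sum_i\max_{\ell\ge2}G^{(i)}(\ell)+\Xi_t+(\Lambda+2)\,\Xi_t^2 .
$$
Take expectations and sum over $t\le n$. By Lemmas 11 and 12 and the Cauchy–Schwarz inequality, the excess over $\sum_t\mathbb E\max_{\ell\ge2}G_t(\ell)$ is at most
$$
CL^2\sqrt n\,\ln n+CL^4\Lambda\ln^2n+\frac C\delta\Bigl(\ln n+\frac n\Lambda+\Lambda\Bigr)\le C\delta^{-4}\sqrt n\,\ln n .\qquad■
$$

## 6. Conclusion

Every Bayesian classifier can be made valid at a cost in uncertain predictions that is sublinear in $n$, uniformly over all models. For fixed $\delta\le1/4$, the worst-case cost has exponent $2/3$ with three or more labels and exponent $1/2$ with two.

Several questions remain. Our bounds do not match in their dependence on $\delta$, and a factor of $\ln n$ separates them in the binary case. The binary predictor is tuned to one level and solves a linear program of exponential size, whereas the ticket predictor serves all levels and uses $\lceil t^{2/3}\rceil$ predictive distributions at trial $t$. The model in Theorem 2 depends on $n$, and the constant $c$ is very small. Finally, our lower bounds do not cover predictors that are only required to have probability of error at most $\delta$ under i.i.d. distributions. We do not know whether such predictors can achieve the exponent $1/2$ with three labels.

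## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $Q$ | distribution of the data under the Bayesian model |
| $P_t$ | predictive distribution at trial $t$ |
| $\mathbf S_P(\delta)$ | success curve of $P$ |
| $B_t$ | probability that the Bayes predictor is uncertain at trial $t$ |
| $\mathrm{Bay}_n^\delta$ | $B_1+\dots+B_n$ |
| $\hat y(x)$, $g(x)$ | a most probable label, and the probability that it is wrong |
| $\delta_0(P)$ | Bayes error of $P$ |
| $W_t$, $m_t$ | window of the ticket predictor, and its length |
| $\pi$ | distribution of the first $t$ labels given the first $t$ objects |
| $D_t$, $G_t$ | dual functions for valid and for Bayes prediction |
| $\wedge$, $\vee$, $r^+$ | minimum, maximum, and $r\vee0$ |

## References

Evgeny Burnaev and Vladimir Vovk. Efficiency of conformalized ridge regression. In *Conference on Learning Theory*, 2014.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16:41–46, 1970.

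Michael Gastpar, Ido Nachum, Jonathan Shafer, and Thomas Weinberger. Fantastic generalization measures are nowhere to be found. In *International Conference on Learning Representations*, 2024.

Yu Gui, Rina Foygel Barber, and Cong Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

Anupam Gupta, Guru Guruganesh, Binghui Peng, and David Wajc. Stochastic online metric matching. In *International Colloquium on Automata, Languages, and Programming*, 2019.

David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

David P. Helmbold and Manfred K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50:551–573, 1995.

Peter Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29:901–928, 2023.

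Mohammadreza M. Kalan, Yuyang Deng, and Sanaz Hamidi. Classification with abstention under class-conditional error constraints. arXiv:2609.22632, 2026.

Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.

W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6:506–514, 1978.

Adi Shamir. How to share a secret. *Communications of the ACM*, 22:612–613, 1979.

Vladimir Vovk. On-line Confidence Machines are well-calibrated. In *Symposium on Foundations of Computer Science*, pages 187–196, 2002a.

Vladimir Vovk. Asymptotic optimality of Transductive Confidence Machine. In *Algorithmic Learning Theory*, pages 336–350, 2002b.

Vladimir Vovk. A universal well-calibrated algorithm for on-line classification. *Journal of Machine Learning Research*, 5:575–604, 2004.

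Larry Wasserman. Frasian inference. *Statistical Science*, 26:322–325, 2011.
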